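\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Local Identifiability of Over-complete $l_1$-minimization Dictionary Learning: the Optimal Order of Sparsity}
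\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Yu determined when a square dictionary is a local minimum of the expected $l_1$ objective for signals that are sparse Gaussian combinations of its columns. Their condition allows order $\mu^{-2}$ nonzero coefficients at coherence $\mu$, and they conjectured the same order for over-complete dictionaries. We extend their sufficient condition to all dictionaries with $K\ge d$ atoms in $\R^d$, at the price of a logarithm of the excess $K-d$. No spectral assumption is made. For $K=d$ the new condition is theirs up to an absolute constant. When $K$ is polynomial in $1/\mu$, it allows order $\mu^{-2}/\log(2+K-d)$ nonzeros, where the earlier over-complete guarantee allows order $\mu^{-1}$. We also disprove the conjecture. There are dictionaries with $K\asymp\mu^{-2}$ and $K/d\to1$ that cease to be local minima at sparsity $C\mu^{-2}/\log(K-d)$, although basis pursuit still recovers their coefficients. The optimal order for dictionaries of polynomial size is therefore $\mu^{-2}/\log(1/\mu)$. Without a bound on $K$, no condition on coherence and average sparsity alone is sufficient under the Bernoulli-Gaussian model.
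\end{abstract}

\section{Introduction}
A dictionary is a matrix $D\in\R^{d\times K}$ whose columns, called atoms, are meant to combine sparsely into the signals of interest. Basis pursuit \cite{CDS} charges a signal $x$ the cost
\begin{equation}\label{eq:bp}
l(x,D)=\min\{\|\beta\|_1: D\beta=x\}.
\end{equation}
If no good dictionary is known, one can look for the dictionary that makes a training set $x_1,\dots,x_N$ cheapest:
\begin{equation}\label{eq:dl}
\min_{D\in\cD}L_N(D),\qquad L_N(D)=\frac1N\sum_{i=1}^N l(x_i,D).
\end{equation}
Here $\cD$ is the set of $d\times K$ matrices with unit columns. The dictionary is \emph{complete} if $K=d$ and \emph{over-complete} if $K>d$.

\head{Local identifiability.}
Suppose that $x_i=D_0\alpha_i$ for a reference dictionary $D_0$ and random vectors $\alpha_i$ with about $s$ nonzero entries. Problem \eqref{eq:dl} can return $D_0$ only if $D_0$ is a local minimum. Gribonval and Schnass \cite{GS} gave a sufficient condition for this in the complete case. Wu and Yu \cite{WY} (WY below) found the population phase boundary for complete dictionaries, and Wang, Wu and Yu \cite{WWY} extended it to more general coefficient distributions. By WY's theorem, a complete dictionary of coherence $\mu$ is a local minimum whenever $s\le c\min(\mu^{-2},K)$.

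These analyses rest on the formula $l(x,D)=\|D^{-1}x\|_1$, which is unavailable when $K>d$. For general over-complete dictionaries, the best exact guarantee for \eqref{eq:dl} in the literature known to us is that of Geng, Wang and Wright \cite{GWW}. It requires exactly $s$-sparse coefficients and $s\le c\min(\mu^{-1},K)$. They asked what happens at larger sparsity and under the Bernoulli-Gaussian model. WY conjectured that the order $\mu^{-2}$ persists for over-complete dictionaries.

\head{Contributions.}
\begin{itemize}
\item We prove a sufficient condition for every $K\ge d$, under both coefficient models of WY and for sparse as well as dense coefficients (Theorem~\ref{thm:main}). Up to absolute constants, it contains WY's condition and the sparsity range of \cite{GWW}. In the $s$-sparse model it covers $s\le c\min(\mu^{-2}/\log(2+K-d),K)$.
\item We show that the logarithm is necessary, even for nearly complete dictionaries on which basis pursuit succeeds (Theorem~\ref{thm:log}). This disproves the conjecture and determines the optimal order of sparsity for $K\asymp\mu^{-a}$, for every $a\ge2$.
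\item Under the Bernoulli-Gaussian model, we show that very large dictionaries can fail to be local minima however small the coherence and the average sparsity are (Theorem~\ref{thm:bg}).
\item We carry the sufficient condition over to polynomially many samples (Theorem~\ref{thm:finite}).
\end{itemize}

\head{Other related works.}
For the penalized least squares criterion, Gribonval, Jenatton and Bach \cite{GJB} locate a local minimum near an over-complete $D_0$ under a cumulative coherence assumption. Schnass \cite{Sch} obtains approximate local recovery at sparsity of order about $\mu^{-2}$ for a response maximization criterion. Criteria involving the volume of the dictionary admit global identifiability results \cite{HH,SH}. These works concern objectives other than \eqref{eq:dl}.

For a fixed dictionary, it is well known that random supports and signs let basis pursuit pass the $\mu^{-1}$ barrier \cite{Tropp}. Null space properties on random supports are studied in \cite{CH}, and \cite{Proj} uses the contraction inequality for this purpose, as we do in Lemma~\ref{lem:null}. Theorem~\ref{thm:log} shows that recovery of the coefficients does not by itself give local identifiability.

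\medskip
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:pop} and~\ref{sec:finite} state the population and finite sample results. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[K]=\{1,\dots,K\}$. For $h\in\R^K$ and $S\subset[K]$, the vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For $D$ of rank $d$, the cost $l(\cdot,D)$ is a norm on $\R^d$. We abbreviate $\|y\|=l(y,D_0)$, and note that $\|y\|_2\le\|y\|$. For a matrix $\Delta\in\R^{d\times K}$ with columns $\delta_j$, put $|\Delta|=\max_j\|\delta_j\|$. The atoms of $D_0$ are $\dd_1,\dots,\dd_K$, and
\[
H=D_0^TD_0-I,\qquad \cN=\ker D_0,\qquad
\cT=\{\Delta:\ip{\dd_j}{\delta_j}=0\text{ for all }j\}.
\]
Thus $\cT$ is the tangent space of $\cD$ at $D_0$.

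\subsection{Basic assumptions}
\noindent\textbf{Assumption I} (Dictionary). \emph{We have $K\ge2$, and $D_0\in\cD$ has rank $d$.} We write $q=K-d=\dim\cN$.

\head{Assumption II} (Signals). \emph{The signals are independent copies of $D_0\alpha$, where $\alpha=z_S$, the vector $z$ is standard Gaussian in $\R^K$, and $S$ is an independent random set of one of two kinds.}
\begin{description}
\item[$SG(s)$:] $S$ is uniform among the sets of size $s$, where $1\le s\le K-1$. We put $p=s/K$.
\item[$BG(p)$:] each index belongs to $S$ independently with probability $p\in(0,1)$. We put $s=pK$.
\end{description}
Let $\xi_j=\one\{j\in S\}$ and $\sigma=\sgn\alpha$. In both models $\PP(j\in S)=p$. Also $\PP(J\subset S)\le p^{|J|}$, and $\PP(J\subset S\mid j\in S)\le p^{|J|}$ for $j\notin J$. Expanding the products shows that, for any numbers $m_k\ge1$,
\begin{equation}\label{eq:prod}
\max\Big\{\E\prod_{k\in S}m_k,\ \E\Big[\prod_{k\in S\setminus\{j\}}m_k\Bigm|j\in S\Big]\Big\}
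\le\exp\Big(p\sum_k(m_k-1)\Big).
\end{equation}
The population objective is $L(D)=\E\,l(D_0\alpha,D)$.

\begin{definition}
The dictionary $D_0$ is \emph{locally identifiable} for an objective if it is a local minimum of that objective on $\cD$. The minimum is \emph{sharp} if, near $D_0$, the objective increases by at least a positive multiple of $\|D-D_0\|_F$.
\end{definition}

\begin{definition}
The coherence, the weighted column norm and the logarithmic excess are
\[
\mu=\max_{i,j}|H_{ij}|,\qquad
\nu=\max_i\Big(p\sum_jH_{ij}^2\Big)^{1/2},\qquad
\gamma=\log\Big(e+\frac{K-d}{1-p}\Big).
\]
\end{definition}
\noindent Note that $\nu\le\mu\sqrt s$, and that $\gamma=1$ for a complete dictionary.

\section{Population Analysis}\label{sec:pop}
The objective has no closed form when $K>d$, so we work with its directional derivative. For $x=D_0\alpha$, let $\cB(\alpha)$ be the set of minimizers in \eqref{eq:bp} at $D=D_0$. Let
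\[
\Lambda(\alpha)=\{\lambda\in\R^d:\|D_0^T\lambda\|_\infty\le1,\ \lambda^Tx=\|x\|\}
\]
be the set of dual solutions. Put $F_\beta(h)=\ip{\sgn\beta}{h}+\sum_{j:\beta_j=0}|h_j|$. The first part of the next lemma is the classical marginal value formula of linear programming \cite{Wil}. Related optimality conditions appear in \cite{GS,GWW}.

\begin{lemma}[Directional derivatives]\label{lem:der}
The right derivative of $t\mapsto l(D_0\alpha,D_0+t\Delta)$ at $0$ is
\begin{equation}\label{eq:phi}
\varphi_\Delta(\alpha)=\min_{\beta\in\cB(\alpha)}\max_{\lambda\in\Lambda(\alpha)}(-\lambda^T\Delta\beta)
=\min_{\beta\in\cB(\alpha)}\ \min_{D_0h=-\Delta\beta}F_\beta(h).
\end{equation}
Let $\Phi(\Delta)=\E\varphi_\Delta(\alpha)$. If $\Phi(\Delta)\ge b\|\Delta\|_F$ on $\cT$ and $0<b'<b$, then $L(D)-L(D_0)\ge b'\|D-D_0\|_F$ for all $D\in\cD$ near $D_0$. If $\Phi(\Delta)<0$ for some $\Delta\in\cT$, then $D_0$ is not locally identifiable. The same holds for $L_N$, with the sample mean in place of $\E$.
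\end{lemma}

\begin{theorem}[Population local identifiability for $K\ge d$]\label{thm:main}
Define
\[
\kappa=\begin{cases}\min(\nu\sqrt\gamma+\mu\gamma,\ \mu s)&\text{under }SG(s),\\
\nu\sqrt\gamma+\mu\gamma&\text{under }BG(p).\end{cases}
\]
There is an absolute constant $c_0>0$ such that, if
\begin{equation}\label{eq:cond}
\kappa\le c_0(1-p),
\end{equation}
then $D_0$ is a sharp local minimum of $L$. More precisely, for all $D\in\cD$ close enough to $D_0$,
\[
L(D)-L(D_0)\ge\frac{p(1-p)}{200}\,\|D-D_0\|_F .
\]
\end{theorem}

\head{Proof sketch.}
A perturbation $\Delta\in\cT$ forces a change $h$ of the coefficients with $D_0h=-\Delta\alpha$. When basis pursuit succeeds, this changes the cost by $\ip\sigma h+\|h_{S^c}\|_1$ to first order. The matrix $D_0^T\Delta$ has zero diagonal. Hence every random vector $\psi$ with $\E\psi_j\alpha_k=0$ for $j\ne k$ satisfies
\[
\E\ip\psi h=-\E\ip{H\psi}h .
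\]
The right side is small if the entries of $H\psi$ are. Taking $\psi=\sigma$ bounds the possible gain. Two further choices, built from a random half of the support, show that $h$ has substantial mass outside $S$. Given $\alpha$, the vector $h$ has only $K-d$ degrees of freedom, so we pay for $K-d$ coordinates of $H\psi$ instead of $K$. A separate estimate handles the signals on which basis pursuit fails.

\head{Comparison with WY.}
Let $S'$ be a support drawn from the same model on $K-1$ coordinates, and let $\tilde p$ be its inclusion probability. WY use the norm $\tn w=\E\|w_{S'}\|_2/\tilde p$ on $\R^{K-1}$. Let $\Theta$ be the largest dual norm $\tn\cdot^*$ of a column of $H$ with its diagonal entry removed. For $K=d$, their Theorem~1 gives local identifiability if $\Theta<1-p$ under $BG(p)$, or if $\Theta<(K-s)/(K-1)$ under $SG(s)$. It excludes local identifiability under the reverse strict inequalities.

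\begin{corollary}\label{cor}
We have $\max(\mu,\nu)\le\Theta\le6\max(\mu,\nu)$. Each of the following implies the conclusion of Theorem~\ref{thm:main}:
\begin{enumerate}
\item $\gamma\,\Theta\le\frac{c_0}2(1-p)$, under either model;
\item $\mu\sqrt{s\min(s,\gamma)}\le\frac{c_0}2(1-p)$, under $SG(s)$;
\item $\mu\sqrt{\gamma\max(s,\gamma)}\le\frac{c_0}2(1-p)$, under $BG(p)$.
\end{enumerate}
\end{corollary}

For $K=d$, part 1 is WY's condition with a smaller constant. Part 2 covers the range $s\le c\min(\mu^{-1},K)$ of \cite{GWW} and enlarges it whenever $\gamma\ll1/\mu$.

\begin{example}[Few extra atoms]
If $K-d$ is bounded and $p\le1/2$, then $\gamma$ is bounded. In this case the conjectured order $\mu^{-2}$ is attained.
\end{example}

\begin{example}[Tight frames]
If $D_0D_0^T=(K/d)I$, then $\nu^2=s(K-d)/(Kd)$. Hence $\mu\le c/\log K$ and $s\le cd/\log K$ suffice under both models.
\end{example}

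\head{The optimal order of sparsity.}
The logarithm in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
Fix $a\ge2$. There are a constant $C_a$ and a sequence of reference dictionaries with
\[
\mu\to0,\qquad K\asymp\mu^{-a},\qquad K/d\to1,\qquad\log(K-d)\asymp\log(1/\mu),
\]
the implied constants depending on $a$, for which the following holds. Under either model, and uniformly over
\[
\frac{C_a\,\mu^{-2}}{\log(K-d)}\le s\le\frac K4,
\]
basis pursuit recovers $\alpha$ from $D_0\alpha$ with probability tending to one, but $D_0$ is not locally identifiable with respect to $L$.
\end{theorem}

At the lower end of this range, $s/K\to0$ and $\Theta\le6\mu\sqrt s\to0$. So there is no $c>0$ for which $s\le c\min(\mu^{-2},K)$ guarantees local identifiability of over-complete dictionaries. Together, Theorems~\ref{thm:main} and~\ref{thm:log} show that the largest sparsity level valid for all $\mu$-coherent dictionaries with $K\asymp\mu^{-a}$ atoms has order exactly $\mu^{-2}/\log(1/\mu)$.

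The construction starts from a very redundant frame in a small subspace. Each frame vector is replaced by $r$ orthonormal atoms whose normalized sum is that vector. Tilting every atom towards its frame vector shrinks all active coefficients and leaves a residual in the small subspace. Redundancy makes the residual cheaper, by the square root of a logarithm, than it would be in an orthonormal basis. This saving makes the tilt profitable.

\head{The effect of non-sparse outliers.}
Under $SG(s)$, the range $s\le c\min(\mu^{-1},K)$ is safe however large $K$ is. Under $BG(p)$ there is no such range.

\begin{theorem}[No size-free condition under $BG(p)$]\label{thm:bg}
For every $\mu_0\in(0,1)$ and every $s>0$, there are reference dictionaries with $\mu\le\mu_0$ and arbitrarily large $K$ that are not locally identifiable with respect to $L$ under $BG(s/K)$.
\end{theorem}

The reason is that an atom is held in place by the signals that contain it, and these have frequency $s/K$. Supports too large for basis pursuit have a small frequency that does not tend to zero as $K$ grows. We arrange for enough of them to pull one atom in a common direction.

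\section{Finite sample analysis}\label{sec:finite}
\begin{theorem}[Finite sample local identifiability]\label{thm:finite}
Assume \eqref{eq:cond} and $s\ge1$, under either model. Let $\epsilon\in(0,1)$. If
\[
N\ge\frac{C\,dK^2}{(1-p)^2}\log^2\frac{2K}{\epsilon(1-p)},
\]
then $D_0$ is a sharp local minimum of $L_N$ with probability at least $1-\epsilon$.
\end{theorem}

\head{Sample size requirement.}
The guarantee of \cite{GWW} needs $N\gg sK^3$ in its smaller sparsity range. Our bound comes from a covering argument and is not claimed to be optimal. For complete dictionaries, WY's sample bound is smaller.

\section{Conclusions and future work}
Passing from complete to over-complete dictionaries costs a logarithm in the admissible sparsity, and the cost is unavoidable for dictionaries of size polynomial in $1/\mu$. Unlike WY's theorem for $K=d$, our results locate the threshold only up to a constant factor and only in the worst case over dictionaries. We also leave open the optimal order under $SG(s)$ when $K$ is unrestricted. It lies between $\mu^{-1}$ and $\mu^{-2}/\log(1/\mu)$.

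\appendix
\section{Appendix}
We use without comment that a sphere of radius $x$ in an $m$-dimensional normed space has an $\epsilon x$-net of at most $(1+2/\epsilon)^m$ of its own points. When a linear program has several solutions and one must be chosen, we take the one of least Euclidean norm. This choice is measurable.

\subsection{Proofs of the population results}
\subsubsection{Proof of Lemma~\ref{lem:der}}
For $D,D'$ of rank $d$, the triangle inequality gives $l(y,D)\le(1+\epsilon)l(y,D')$, where $\epsilon$ is the largest $l(\cdot,D)$-norm of a column of $D'-D$. Near $D_0$, the norms $l(\cdot,D)$ are uniformly equivalent to $\|\cdot\|_2$. So $l(y,\cdot)$ is Lipschitz near $D_0$ with constant $O(\|y\|_2)$.

Let $x=D_0\alpha$. For each $\beta\in\cB(\alpha)$, we have $\lambda\in\Lambda(\alpha)$ exactly when $D_0^T\lambda$ is a subgradient of $\|\cdot\|_1$ at $\beta$. The two expressions in \eqref{eq:phi} therefore agree by linear programming duality. If $(\beta,h)$ attains the second, then $(D_0+t\Delta)(\beta+th)=x+t^2\Delta h$. Hence
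\[
l(x,D_0+t\Delta)\le\|x\|+tF_\beta(h)+O(t^2).
\]
Conversely, let $\beta_t$ solve \eqref{eq:bp} at $D_0+t\Delta$. For every $\lambda\in\Lambda(\alpha)$,
\[
\|\beta_t\|_1\ge\lambda^TD_0\beta_t=\|x\|-t\lambda^T\Delta\beta_t .
\]
As $t\downarrow0$, the vectors $\beta_t$ are bounded and their limit points lie in $\cB(\alpha)$. This proves \eqref{eq:phi}. The formula also gives
\begin{equation}\label{eq:lip}
|\varphi_\Delta(\alpha)-\varphi_{\Delta'}(\alpha)|\le\max_{\beta\in\cB(\alpha)}\|(\Delta-\Delta')\beta\|\le\|\alpha\|_1|\Delta-\Delta'| .
\end{equation}

By dominated convergence, $\Phi$ is the directional derivative of $L$. Since $L$ is Lipschitz near $D_0$, the convergence is uniform over unit directions:
\[
L(D_0+\Delta)=L(D_0)+\Phi(\Delta)+o(\|\Delta\|_F).
\]
For $D\in\cD$, the matrix $D-D_0$ is within $O(\|D-D_0\|_F^2)$ of $\cT$. For $\Delta\in\cT$, normalizing the columns of $D_0+t\Delta$ changes it by $O(t^2)$. Both assertions follow. The argument for $L_N$ is identical. \qed

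\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
We use Lemmas~\ref{lem:tail}--\ref{lem:weight}, which are proved below independently of this argument. Fix $\Delta\in\cT$ and put $y=-\Delta\alpha$ and $Y=\E\|y\|$. We will prove
\begin{equation}\label{eq:goal}
\Phi(\Delta)\ge(1-p)Y/100 .
\end{equation}
Jensen's inequality, conditionally on $\alpha_j$, gives $Y\ge\E|\alpha_j|\,\|\delta_j\|$. Also, a centered Gaussian vector $g$ satisfies $\E\|g\|_2\ge\sqrt{2/\pi}\,(\E\|g\|_2^2)^{1/2}$, by diagonalizing its covariance and applying Jensen's inequality. Apply this to $y$ given $S$, and use $(\sum_{j\in S}\|\delta_j\|_2^2)^{1/2}\|\Delta\|_F\ge\sum_{j\in S}\|\delta_j\|_2^2$. We obtain
\begin{equation}\label{eq:Y}
Y\ge\sqrt{2/\pi}\;p\max(|\Delta|,\|\Delta\|_F).
\end{equation}
So \eqref{eq:goal} and Lemma~\ref{lem:der} imply the theorem.

\head{Step 1: reduction to successful recovery.}
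Let $\cG$ be the event that all $v\in\cN$ satisfy
\begin{equation}\label{eq:G}
\|v_{S^c}\|_1\ge\tfrac34(1-p)\|v\|_1\quad\text{and}\quad|\ip\sigma v|\le\tfrac14(1-p)\|v\|_1 .
\end{equation}
On $\cG$ we have $F_\alpha(v)\ge\frac12(1-p)\|v\|_1$ for $v\in\cN$, so $\cB(\alpha)=\{\alpha\}$.

Let $h^*(y)$ be a representation of $y$ in $D_0$ with least $l_1$-norm. On $\cG$, let $h=h(\alpha)$ minimize $F_\alpha$ subject to $D_0h=y$. Off $\cG$, let $h=h^*(y)$. The function $F_\alpha$ is $1$-Lipschitz for $\|\cdot\|_1$, so on $\cG$
\[
\|y\|\ge F_\alpha(h)\ge\tfrac12(1-p)\|h-h^*(y)\|_1-\|y\| .
\]
Consequently, on and off $\cG$,
\begin{equation}\label{eq:h}
\|h\|_1\le5\|y\|/(1-p).
\end{equation}
Put $\zeta=\max_{\beta\in\cB(\alpha)}\|\beta-\alpha\|_1$. On $\cG$ we have $\varphi_\Delta=F_\alpha(h)$. Off $\cG$, inequality \eqref{eq:lip} gives $\varphi_\Delta\ge-\|y\|-|\Delta|\zeta\ge F_\alpha(h)-2\|y\|-|\Delta|\zeta$. Write
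\[
X=\E\|h\|_1\ge Y,\qquad W=\E\|h_{S^c}\|_1 .
\]
Lemma~\ref{lem:fail} and \eqref{eq:Y} now give
\begin{equation}\label{eq:reduce}
\Phi(\Delta)\ge W+\E\ip\sigma h-Cc_0^{1/6}(1-p)Y .
\end{equation}

\head{Step 2: three test vectors.}
We split the support at random, a standard decoupling device \cite{BT}. Let $\varepsilon_j$ be independent uniform signs, independent of $\alpha$. Put $R=\{j\in S:\varepsilon_j=1\}$ and $y^R=-\Delta\alpha_R$. Let $\cF$ be the $\sigma$-field generated by $(R,\alpha_R)$.

Given $\cF$, the set $S\setminus R$ is a random subset of $R^c$. Under $BG(p)$ it is Bernoulli with parameter $p'=p/(2-p)$. Under $SG(s)$ it is uniform of size $s-|R|$, with inclusion probability $p'=(s-|R|)/(K-|R|)$. In both cases
\[
p'\le p,\qquad\E[\alpha\mid\cF,S]=\alpha_R,\qquad\E[\alpha_R\mid\alpha]=\alpha/2 .
\]
Let $\tilde h=\E[h\mid\cF]$, so that $D_0\tilde h=y^R$, and let $\theta=\sgn\tilde h$. Choose $\lambda=\lambda(\alpha)$ with $\lambda^Ty=\|y\|$ such that $\tau=D_0^T\lambda$ satisfies $\|\tau\|_\infty\le1$. Define
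\begin{equation}\label{eq:tests}
\psi^{(1)}=\sigma,\qquad
\psi^{(2)}_j=\E[\varepsilon_j\xi_j\tau_j\mid\cF],\qquad
\psi^{(3)}_j=\theta_j(\xi_j-p')\one\{j\notin R\}.
\end{equation}
We claim that each of these vectors satisfies
\begin{equation}\label{eq:master}
|\E\ip\psi h|\le\vartheta X,\qquad\text{where }\vartheta=171\kappa .
\end{equation}

First, $\E\psi_j\alpha_k=0$ for $j\ne k$. This is clear for $\psi^{(1)}$. For $\psi^{(2)}$, the expectation equals $\E[\varepsilon_j\xi_j\tau_j\alpha_k(1+\varepsilon_k)/2]$, which vanishes on averaging over $\varepsilon_j$. For $\psi^{(3)}$, condition on $(\cF,S)$ and then use $\E[\psi^{(3)}\mid\cF]=0$. Since $\Delta\in\cT$, it follows that
\[
\E\ip\psi{(I+H)h}=-\sum_{j,k}\ip{\dd_j}{\delta_k}\,\E\psi_j\alpha_k=0 .
\]
With $\omega_i=(|(H\psi)_i|-170\kappa)_+$, we get
\[
|\E\ip\psi h|=|\E\ip{H\psi}h|\le170\kappa X+\sum_i\E\,\omega_i|h_i| .
\]
Take $T$ and $w$ from Lemma~\ref{lem:auer}. By that lemma and \eqref{eq:h},
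\[
|h_i|\le|(Ty)_i|+\frac{5w_i}{1-p}\|Ty\|_1 .
\]
Each coordinate of $Ty$ is a linear form in $\alpha$. By Lemma~\ref{lem:tail}, we may apply Lemma~\ref{lem:weight} to each weight $\omega_i$ with $\eta=\kappa e^{-40\gamma}$. This gives
\[
\sum_i\E\,\omega_i|h_i|\le6\eta\Big(1+\frac{5q}{1-p}\Big)(1+q)Y\le30\eta e^{2\gamma}Y\le\kappa X,
\]
which proves \eqref{eq:master}.

\head{Step 3: the mass outside the support controls $Y$.}
We have $\E\ip\tau{\tilde h}=\E\lambda^Ty^R=Y/2$. The number $\tau_j-\varepsilon_j\xi_j\tau_j$ vanishes for $j\in R$ and has modulus at most $2$ otherwise. Also $\E\sum_j\varepsilon_j\xi_j\tau_j\tilde h_j=\E\ip{\psi^{(2)}}h$. Hence
\[
Y/2\le\vartheta X+2\E\|\tilde h_{R^c}\|_1 .
\]
Next, use $1-p\le1-p'=(1-\xi_j)+(\xi_j-p')$ and the $\cF$-measurability of $R,p',\theta$:
\[
(1-p)\E\|\tilde h_{R^c}\|_1\le\E\sum_{j\notin R}(1-p')\theta_jh_j\le W+\E\ip{\psi^{(3)}}h\le W+\vartheta X .
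\]
Combining the two displays,
\begin{equation}\label{eq:step3}
(1-p)Y\le4W+6\vartheta X .
\end{equation}

\head{Step 4: the mass outside the support controls $X$.}
We first check that
\begin{equation}\label{eq:pprime}
\E[(1-p')\|y^R\|]\le3(1-p)Y .
\end{equation}
Since $y^R=\E[y\mid\cF]$, the left side is at most $\E[(1-p')\|y\|]$. Under $BG(p)$ we have $1-p'\le2(1-p)$. Under $SG(s)$, the variable $s-|R|$ is binomial with parameters $(s,1/2)$ and is independent of $\alpha$. Moreover $1-p'=(K-s)/(K-|R|)$ and
\[
\E\frac1{K-|R|}\le\min\Big(\frac1{K-s},\ \E\frac1{1+s-|R|}\Big)\le\min\Big(\frac1{K-s},\frac2{s+1}\Big)\le\frac3K .
\]
This proves \eqref{eq:pprime}.

Now put $h^\circ=2\E[h^*(y^R)\mid\alpha]$. Then $D_0h^\circ=y$ and $\E\|h^\circ\|_1\le2Y$. Given $\cF$, each index lies in $S^c$ with probability at most $1-p'$. So \eqref{eq:pprime} gives $\E\|h^\circ_{S^c}\|_1\le6(1-p)Y$. On $\cG$, apply \eqref{eq:G} to $v=h-h^\circ$. Off $\cG$, use $\|h\|_1=\|y\|$. We get
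\[
X\le Y+2Y+\frac{4\,(W+6(1-p)Y)}{3(1-p)}=11Y+\frac{4W}{3(1-p)} .
\]
By \eqref{eq:step3}, it follows that $(1-p)X\le46W+66\vartheta X$.

For small $c_0$ we have $\vartheta\le(1-p)/1000$, and therefore $W\ge(1-p)X/50$. Using \eqref{eq:master} for $\psi^{(1)}$,
\[
W+\E\ip\sigma h\ge(1-p)X/60\ge(1-p)Y/60 .
\]
Inserting this in \eqref{eq:reduce} proves \eqref{eq:goal} when $c_0$ is small enough. \qed

\subsubsection{Proof of Corollary~\ref{cor}}
Coordinate vectors have $\tn\cdot$-norm one, and Jensen's inequality gives $\tn w\le\|w\|_2/\sqrt{\tilde p}$. So $\tn v^*\ge\max(\|v\|_\infty,\sqrt{\tilde p}\|v\|_2)$. Lemma~\ref{lem:weight}(1), applied to $S'$, gives the reverse inequality with a factor $4$. As $p\le\tilde p\le2p$, the bounds on $\Theta$ follow. They give $\kappa\le2\gamma\Theta$, which proves part 1. Parts 2 and 3 follow from $\nu\le\mu\sqrt s$, using $\kappa\le\mu s$ in part 2 when $s<\gamma$. \qed

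\subsubsection{Proof of Theorem~\ref{thm:log}}
\noindent\textbf{The frame.}
We use the classical polynomial phase vectors; compare \cite{All}. Fix an integer $k>a/2$, so that $k\ge2$. Let $\ell>k$ be a prime tending to infinity, and identify $\mathbb C^\ell$ with $\R^n$, where $n=2\ell$. For each polynomial $P$ over $\mathbb F_\ell$ of degree at most $k$ with $P(0)=0$, take the vector $\ell^{-1/2}(e^{2\pi\mathrm iP(t)/\ell})_{t\in\mathbb F_\ell}$ and its multiple by $\mathrm i$. Call these $K_0=2\ell^k$ vectors $u_i$, and let $U$ be the matrix with these columns.

Fixing the coefficients of degree at least two gives an orthonormal basis of $\R^n$. So $U$ is a union of $b=\ell^{k-1}\ge n/2$ orthonormal bases. Weil's bound \cite{Weil} states that $|\sum_te^{2\pi\mathrm iP(t)/\ell}|\le(\deg P-1)\sqrt\ell$ when $1\le\deg P<\ell$. Hence the coherence $\mu_U$ of $U$ satisfies
\[
1/\sqrt n\le\mu_U\le\sqrt2(k-1)/\sqrt n .
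\]
The lower bound comes from expanding one vector in another of the bases.

\head{The dictionary.}
Let $r=\lceil\ell^{(2k-a)/(2a-2)}\rceil$. For each $i\in[K_0]$, take a separate copy $V_i$ of the subspace of $\R^r$ with coordinate sum zero. Let $f_{i,1},\dots,f_{i,r}\in V_i$ be the orthogonal projections of the coordinate vectors. In $\R^n\oplus V_1\oplus\dots\oplus V_{K_0}$, define
\[
\dd_{i,j}=u_i/\sqrt r+f_{i,j},\qquad i\in[K_0],\ j\in[r].
\]
We call the atoms with a common $i$ a group. Each group is orthonormal and sums to $\sqrt r\,u_i$. Atoms in different groups $i,i'$ have inner product $\ip{u_i}{u_{i'}}/r$. The atoms span the whole space, and
\[
K=K_0r,\qquad K-d=K_0-n,\qquad\mu=\mu_U/r\asymp1/(r\sqrt\ell).
\]
The choice of $r$ gives $K\asymp\mu^{-a}$, and the other stated asymptotics are immediate. With $C_a=4k^3$, the assumed range of $s$ implies
\begin{equation}\label{eq:range}
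s\ge2r^2n/\log n,\qquad p\le1/4 .
\end{equation}
All estimates below are uniform in this range.

\head{Basis pursuit succeeds.}
Projecting onto $V_i$ shows that every $v\in\cN$ is constant on each group. Let $\mathcal A$ be the event that $S$ contains fewer than half the atoms of every group. Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe}, gives $\PP(\mathcal A^c)\le K_0e^{-r/8}$. On $\mathcal A$, each nonzero $v\in\cN$ has $\|v_S\|_1<\|v_{S^c}\|_1$. So $\cB(\alpha)=\{\alpha\}$ on $\mathcal A$.

\head{A descent direction.}
Let $\Delta$ have columns $\delta_{i,j}=\dd_{i,j}/\sqrt r-u_i$. Then $\Delta\in\cT$, and
\[
-\Delta\alpha=y-D_0\alpha/\sqrt r,\qquad\text{where } y=\sum_{i,j}\alpha_{i,j}u_i .
\]
Since $\|u_i\|\le\sqrt r$, we have $\|y\|\le\sqrt r\,l(y,U)$ and $|\Delta|\le2\sqrt r$. On $\mathcal A$, insert $h=h^*(y)-\alpha/\sqrt r$ in \eqref{eq:phi} to get $\varphi_\Delta\le\|y\|-\|\alpha\|_1/\sqrt r$. Off $\mathcal A$, use \eqref{eq:lip}. This gives
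\begin{equation}\label{eq:descent}
\Phi(\Delta)\le\sqrt r\,\E\,l(y,U)-\sqrt{\frac2\pi}\frac s{\sqrt r}+3\sqrt r\,\E[\|\alpha\|_1\one_{\mathcal A^c}] .
\end{equation}
The last term is at most $3\sqrt rK(K_0e^{-r/8})^{1/2}=o(1)$.

Given $S$, the vector $y$ is Gaussian with covariance $\Sigma=\sum_{(i,j)\in S}u_iu_i^T$, and $\E\Sigma=(s/n)I$. Distinct support indicators have nonpositive covariance, while the matrices $u_iu_i^T$ have nonnegative inner products. Thus $\E\|\Sigma-(s/n)I\|_F^2\le s$. The positive part $\Gamma$ of $\Sigma-(s/n)I$ therefore satisfies $\E\tr\Gamma\le\sqrt{ns}$ and $\Sigma\preceq(s/n)I+\Gamma$.

Enlarging the covariance of a centered Gaussian vector cannot decrease the mean of a norm, by Jensen's inequality. So, for $g$ standard Gaussian in $\R^n$, Lemma~\ref{lem:frame} gives
\[
\E\,l(y,U)\le\sqrt{\frac sn}\,\E\,l(g,U)+\sqrt{n\,\E\tr\Gamma}
\le\sqrt{sn}\Big(\frac{1+o(1)}{\sqrt{\log n}}+\Big(\frac ns\Big)^{1/4}\Big).
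\]
By \eqref{eq:range}, and because $r$ grows as a power of $n$, we have $(n/s)^{1/4}=o(1/\sqrt{\log n})$. Using \eqref{eq:range} once more, \eqref{eq:descent} becomes
\[
\Phi(\Delta)\le\Big(\frac1{\sqrt2}-\sqrt{\frac2\pi}+o(1)\Big)\frac s{\sqrt r}.
\]
This is negative for large $\ell$, and Lemma~\ref{lem:der} completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:bg}}
Put $\rho=\mu_0/3$, $B=8/\rho$ and $K_0=\lceil e^{\rho^2n/8}\rceil$. For large $n$, there is a matrix $U$ with unit columns $u_1,\dots,u_{K_0}\in\R^n$ such that
\begin{equation}\label{eq:U}
\max_{i\ne j}|\ip{u_i}{u_j}|\le\rho,\qquad
\|\lambda\|_2\le B\|U^T\lambda\|_\infty\ \text{ for all }\lambda,\qquad
\|U^TU\|_F\le\frac{2K_0}{\sqrt n}.
\end{equation}
To see this, choose the columns independently and uniformly on the sphere. The first property fails with probability at most $K_0^2e^{-\rho^2n/2}=o(1)$. For the second, put $t=\rho/4$. For a unit vector $\lambda$, the cap $\{u:\ip u\lambda\ge t\}$ has measure $(1-t^2)^{n/2+o(n)}\ge e^{-nt^2}$. So the caps around all points of a $t/2$-net contain a column, except with probability $(1+4/t)^n\exp(-e^{\rho^2n/16})=o(1)$. This gives $\|U^T\lambda\|_\infty\ge t/2$ on the unit sphere. The third property holds with probability at least $1/2$, by Markov's inequality.

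\head{The dictionary.}
Let $a_1,a_2$ be an orthonormal basis of a plane orthogonal to $\R^n$. For $J\subset[K_0]$, take as atoms $a_1$, $a_2$ and
\[
\dd_i=u_i\quad(i\notin J),\qquad
\dd_i=\sqrt{1-\rho^2}\,u_i+\rho\,\frac{a_1+a_2}{\sqrt2}\quad(i\in J).
\]
This dictionary has $K=K_0+2$, rank $n+2$ and coherence at most $\rho+\rho^2\le\mu_0$. Let $\Delta\in\cT$ have the column $a_2$ at the position of the atom $a_1$, and zeros elsewhere. We choose $J$ uniformly among the sets of a fixed size $k$, independently of $\alpha$. It suffices to show that $\E_J\Phi(\Delta)<0$.

Supports containing $a_1$ or $a_2$ contribute at most $2p(1+s)$ to $\Phi(\Delta)$, by \eqref{eq:lip}. For every other support, each representation $\beta$ of the signal has equal coefficients $\beta_{a_1}=\beta_{a_2}$. If $\beta$ is optimal, then $\beta_{a_2}\ip\lambda{a_2}=|\beta_{a_2}|$ for all $\lambda\in\Lambda(\alpha)$. So for these supports
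\begin{equation}\label{eq:neg}
\varphi_\Delta(\alpha)=-\max_{\beta\in\cB(\alpha)}|\beta_{a_1}|\le0 .
\end{equation}

\head{Signals that use the plane.}
Let $m=\lceil64B^2\rceil$. Let $\mathcal E$ be the event that $S\subset[K_0]$, $|S|=m$ and $S\cap J$ consists of one index, which we call $j$. As $n\to\infty$ with $k$ fixed,
\[
\PP(\mathcal E)=(\pi_m+o(1))\frac{mk}K,\qquad\pi_m=e^{-s}s^m/m! .
\]
On $\mathcal E$, let $x'$ be the component of the signal in $\R^n$. Let $\beta'$ and $\lambda'$ be primal and dual solutions for $l(x',U)$. By \eqref{eq:U}, $\|\lambda'\|_2\le B$. Suppose that
\begin{equation}\label{eq:slack}
|\ip{\lambda'}{u_i}|\le1/2\quad\text{for all }i\in J .
\end{equation}
Then $\beta'_J=0$. Appending $\beta_{a_1}=\beta_{a_2}=\rho\alpha_j/\sqrt2$ to $\beta'$ gives a representation of $D_0\alpha$ of cost $l(x',U)+\sqrt2\rho|\alpha_j|$. The vector $\lambda'+\sgn(\alpha_j)(a_1+a_2)$ has the same dual value. It is dual feasible because $1/2+\sqrt2\rho<1$. So the representation is optimal, and \eqref{eq:neg} gives $\varphi_\Delta\le-\rho|\alpha_j|/\sqrt2$.

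It remains to bound the probability of \eqref{eq:slack} given $\mathcal E$. Under this conditioning, $S$ is a uniform $m$-set and $j$ is uniform in $S$. Given $(S,j,\alpha)$, the set $J\setminus\{j\}$ is uniform in $[K_0]\setminus S$, whereas $\lambda'$ is determined. By \eqref{eq:U}, at most $8B^2K_0/\sqrt n$ indices have $|\ip{\lambda'}{u_i}|>1/2$. Hence $J\setminus\{j\}$ avoids them with probability $1-o(1)$.

For the index $j$, note that \eqref{eq:U} gives $\E[\sum_{i\ne i'\in S}\ip{u_i}{u_{i'}}^2\mid\mathcal E]=O(m^2/n)$. So, with probability $1-o(1)$, the Gram matrix of $(u_i)_{i\in S}$ has operator norm at most $2$. In that case at most $8B^2$ indices of $S$ have $|\ip{\lambda'}{u_i}|>1/2$. Now $x'=U\alpha'$, where $\alpha'$ is $\alpha$ with its $j$-th entry multiplied by $\sqrt{1-\rho^2}$. Given $(S,j)$, the density of the nonzero entries of $\alpha'$ is at most twice the standard Gaussian density. Under the standard Gaussian density, $x'$ would be independent of $j$ given $S$. Thus \eqref{eq:slack} fails at $j$ with probability at most $16B^2/m+o(1)\le1/4+o(1)$.

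Since $\PP(|\alpha_j|\ge1/2\mid\mathcal E)>0.6$, both \eqref{eq:slack} and $|\alpha_j|\ge1/2$ hold with conditional probability at least $1/3$ for large $n$. Therefore
\[
K\,\E_J\Phi(\Delta)\le2s(1+s)-(\pi_m+o(1))\frac{mk\rho}{6\sqrt2}.
\]
Choose $k$ large in terms of $s$ and $\rho$, and then $n$ large. The right side is negative, so Lemma~\ref{lem:der} applies to some $J$. \qed

\subsection{Proof of the finite sample result: Theorem~\ref{thm:finite}}
By \eqref{eq:Y}, $Y(\Delta)=\E\|\Delta\alpha\|$ is a norm on $\cT$. Put $V=\|\alpha\|_1/s$. As $s\ge1$, inequality \eqref{eq:prod} and convexity give
\[
\E e^V\le\exp\big(s(\E e^{|z_1|/s}-1)\big)\le\exp(\E e^{|z_1|}-1)\le e^2 .
\]
By \eqref{eq:lip} and \eqref{eq:Y}, $|\varphi_\Delta-\varphi_{\Delta'}|\le2KV\,Y(\Delta-\Delta')$. Let $b=(1-p)/100$. If $Y(\Delta)=1$, then $\E\varphi_\Delta\ge b$ by \eqref{eq:goal}. Also $\E|\varphi_\Delta|\le1+|\Delta|\,\E\zeta\le2$, by \eqref{eq:lip} and Lemma~\ref{lem:fail}.

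Take $t=C\log(2K/(\epsilon(1-p)))$, with $C$ so large that $\E[2KV\one\{V>t\}]\le\epsilon b/8$. By Markov's inequality, the sample mean of $2KV\one\{V>t\}$ is at most $b/4$, except with probability $\epsilon/2$.

For $Y(\Delta)=1$, the variable $\varphi_\Delta\one\{V\le t\}$ has modulus at most $2Kt$, second moment at most $4Kt$ and mean at least $7b/8$. By Bernstein's inequality, its sample mean is at least $5b/8$, except with probability $\exp(-cNb^2/(Kt))$. Apply this to a $b/(16Kt)$-net of the unit sphere of $Y$, which has at most $\exp(CdKt)$ points. The assumption on $N$ makes the total failure probability over the net at most $\epsilon/2$.

On the two good events, the sample mean of $\varphi_\Delta$ is at least $5b/8-b/8-b/4=b/4$ on the whole sphere. Lemma~\ref{lem:der} and \eqref{eq:Y} finish the proof. \qed

\subsection{Concentration inequalities}
We keep the notation of Section~\ref{sec:proofmain}, and put $\eta=\kappa e^{-40\gamma}$.

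\begin{lemma}[Tails of the test vectors]\label{lem:tail}
Let $\psi$ be one of the vectors in \eqref{eq:tests}, and let $\omega_i=(|(H\psi)_i|-170\kappa)_+$. Then $\E\omega_i^2\le\eta^2$ and $\E[\omega_i^2\mid j\in S]\le\eta^2$ for all $i,j$.
\end{lemma}
\begin{proof}
Under $SG(s)$ we have $\|\psi\|_1\le2s$, so $\omega_i=0$ if $\kappa=\mu s$. We may therefore assume $\kappa=\nu\sqrt\gamma+\mu\gamma>0$. Let $\chi_k=\varepsilon_k\xi_k\tau_k$. We first show that, for $\psi\in\{\sigma,\chi,\psi^{(3)}\}$ and $|t|\le1/(2\mu)$,
\begin{equation}\label{eq:mgf}
\E e^{t(H\psi)_i}\le e^{t^2\nu^2},\qquad\E[e^{t(H\psi)_i}\mid j\in S]\le e^{1+t^2\nu^2}.
\end{equation}
For $\sigma$ and $\chi$, averaging over the signs gives at most $\prod_{k\in S}\cosh(tH_{ik})$. Now use \eqref{eq:prod} and $\cosh x\le1+x^2$ for $|x|\le1$.

For $\psi^{(3)}$, condition on $\cF$. Under $BG(p)$, the variable $(H\psi^{(3)})_i$ is a sum of independent centered terms, each bounded by $2\mu$, with total variance at most $p'\sum_kH_{ik}^2\le\nu^2$. The first bound follows from $e^x\le1+x+x^2$ for $|x|\le1$. Under $SG(s)$, the variable is a centered sum sampled without replacement. The mean of a convex function of such a sum is at most its value for sampling with replacement \cite[Theorem 4]{Hoe}, to which the same computation applies. Finally, further conditioning on $j\in S$ can be realized by inserting $j$ if it is absent and, under $SG(s)$, deleting a uniform element of $S\setminus R$ in exchange. This changes the sum by at most $2\mu$. So \eqref{eq:mgf} holds.

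Take $t=\gamma/(2\kappa)$, so that $t\mu\le1/2$ and $t^2\nu^2\le\gamma/4$. Since $x_+^2\le e^x$, both second moments for $\psi\in\{\sigma,\chi,\psi^{(3)}\}$ are at most
\[
2t^{-2}e^{1+\gamma/4-85\gamma}\le\eta^2/2 .
\]
It remains to treat $\psi^{(2)}=\E[\chi\mid\cF]$. Let $\omega_i'$ be the corresponding variable for $\chi$. By convexity, $\omega_i^2\le\E[\omega_i'^2\mid\cF]$, which gives the first bound. Since $\E[\xi_j\mid\cF]\le\xi_j+p$, we also get $\E[\omega_i^2\xi_j]\le\E[\omega_i'^2(\xi_j+p)]\le p\eta^2$.
\end{proof}

\begin{lemma}[Null vectors on a random support]\label{lem:null}
If \eqref{eq:cond} holds with $c_0$ small enough, then $\PP(\cG^c)\le Cc_0^{1/3}p^2e^{-11\gamma}$.
\end{lemma}
\begin{proof}
We may assume $q\ge1$. All suprema are over $v\in\cN$ with $\|v\|_1=1$. Such a vector satisfies $v=-Hv$. With Lemma~\ref{lem:auer}, this gives $|v_i|\le m_i:=\min(\mu,w_i)$. If the model is $SG(s)$ and $\kappa=\mu s$, then $\|v_S\|_1\le(1-p)/4$ and $\cG$ always holds. So assume $\kappa=\nu\sqrt\gamma+\mu\gamma$.

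Put $t=170\kappa\le(1-p)/32$, and define
\[
Z_1=\sup|\ip\sigma v|,\qquad Z_2=\sup\Big|\sum_i(\xi_i-p)|v_i|\Big| .
\]
With $\omega_i$ defined from $\sigma$, we have $Z_1=\sup|\ip{H\sigma}v|\le t+\sum_iw_i\omega_i$. So $\E(Z_1-t)_+\le q\eta$ by Lemma~\ref{lem:tail}. The second condition in \eqref{eq:G} thus fails with probability at most $8q\eta/(1-p)$.

Under $BG(p)$, symmetrization and the contraction inequality \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for convex nondecreasing $G\ge0$,
\[
\E G(Z_2)\le\E G\Big(2\sup\Big|\sum_i\varepsilon_i\xi_i|v_i|\Big|\Big)\le\E G\Big(4\sup\Big|\sum_i\varepsilon_i\xi_iv_i\Big|\Big)=\E G(4Z_1).
\]
Take $G(x)=(x-4t)_+$. It follows that the first condition in \eqref{eq:G} fails with probability at most $32q\eta/(1-p)$. This failure is an increasing event in $S$. A binomial variable with integer mean $s$ is at least $s$ with probability at least $1/2$ \cite{JS}. So the failure probability under $SG(s)$ is at most twice that under $BG(s/K)$. In both models,
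\begin{equation}\label{eq:p1}
\PP(\cG^c)\le72q\eta/(1-p)\le72c_0e^{-39\gamma}.
\end{equation}

We need a second bound for small $p$. On $\cG^c$, the sum $M=\sum_{i\in S}m_i$ exceeds $(1-p)/4$, while $\mu\le(1-p)/16$. The sum of $m_im_jm_k$ over ordered triples of distinct indices of $S$ is then at least $M(M-\mu)(M-2\mu)\ge((1-p)/8)^3$. Its mean is at most $p^3q^3$. Therefore
\begin{equation}\label{eq:p2}
\PP(\cG^c)\le512\,p^3e^{3\gamma}.
\end{equation}
Multiply \eqref{eq:p1} to the power $1/3$ by \eqref{eq:p2} to the power $2/3$.
\end{proof}

\begin{lemma}[Contribution of failed recovery]\label{lem:fail}
If \eqref{eq:cond} holds with $c_0$ small enough, then
\[
\E[\|y\|\one_{\cG^c}]\le Cc_0^{1/6}(1-p)Y,\qquad\E\zeta\le Cc_0^{1/6}p(1-p).
\]
\end{lemma}
\begin{proof}
Both left sides vanish if $q=0$. Let $q\ge1$, so that $e^{-\gamma}\le1-p$. Apply Lemma~\ref{lem:weight}(2) to the weight $\one_{\cG^c}$ and the coordinates of $Ty$. This gives
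\[
\E[\|y\|\one_{\cG^c}]\le6\,(\PP(\cG^c)/p)^{1/2}(1+q)Y .
\]
The first claim now follows from Lemma~\ref{lem:null}.

Suppose that $\zeta\ge x>0$. By convexity, some $v'\in\cN$ has $\|v'\|_1=x$ and $\|\alpha+v'\|_1\le\|\alpha\|_1$. Fix a $(1-p)x/2$-net of the $l_1$-sphere of radius $x$ in $\cN$, with at most $(5/(1-p))^q$ points. Some net point $v$ then satisfies
\begin{equation}\label{eq:net}
\sum_{i\in S}g_i\ge px+\tfrac12(1-p)x,\qquad\text{where } g_i=|z_i|+|v_i|-|z_i+v_i| .
\end{equation}
For fixed $v$, we have $\E g_i\le|v_i|$ and $0\le g_i\le2\min(|z_i|,|v_i|)$. So for $0\le t\le1$,
\[
\E e^{tg_i}-1\le t|v_i|+2t^2|v_i|\,\E\big[|z_i|e^{2|z_i|}\big].
\]
By \eqref{eq:prod}, $\E\exp(t\sum_{i\in S}g_i)\le\exp(tpx+Ct^2x)$. Take $t$ to be a small multiple of $1-p$ and sum the resulting bound for \eqref{eq:net} over the net:
\[
\PP(\zeta\ge x)\le\Big(\frac5{1-p}\Big)^qe^{-c(1-p)^2x}.
\]
Hence $(\E\zeta^2)^{1/2}\le Cq/(1-p)^3\le Ce^{3\gamma}$. Since $\zeta=0$ on $\cG$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:null} give $\E\zeta\le Cc_0^{1/6}pe^{-5\gamma/2}$.
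\end{proof}

\subsection{Miscellaneous}
\begin{lemma}[Splitting off the kernel]\label{lem:auer}
There are a linear map $T:\R^d\to\R^K$ and weights $w_i\ge0$ with $\sum_iw_i=q$ such that, for all $y$, $h$ and $i$,
\[
\|y\|\le\|Ty\|_1\le(1+q)\|y\|,\qquad|h_i|\le|(TD_0h)_i|+w_i\|h\|_1 .
\]
\end{lemma}
\begin{proof}
By Auerbach's lemma, $(\cN,\|\cdot\|_1)$ has a basis $v^1,\dots,v^q$ of unit vectors whose coordinate functionals have norm one. Extend these functionals to $(\R^K,\|\cdot\|_1)$ with the same norm, and call them $f_1,\dots,f_q$. Then $\Pi h=\sum_kf_k(h)v^k$ is a projection onto $\cN$. It satisfies $|(\Pi h)_i|\le w_i\|h\|_1$ with $w_i=\sum_k|v^k_i|$. Define $T$ by $TD_0h=h-\Pi h$. Then $D_0T=I$, and the stated inequalities follow.
\end{proof}

\begin{lemma}[Weighted first moments]\label{lem:weight}
Let $a\in\R^K$ and $\eta\ge0$.
\begin{enumerate}
\item If $\|v\|_\infty\le\eta$ and $\sqrt p\|v\|_2\le\eta$, then $p\sum_j|a_jv_j|\le4\eta\,\E\|a_S\|_2$. This holds for any random set with $\PP(j\in S)=p$ and $\PP(k\in S\mid j\in S)\le p$ for $k\ne j$.
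\item If $\omega\ge0$ satisfies $\E\omega^2\le\eta^2$ and $\E[\omega^2\mid j\in S]\le\eta^2$ for all $j$, then $\E[\omega|a^T\alpha|]\le6\eta\,\E|a^T\alpha|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $\E[\|v_S\|_2^2\mid j\in S]\le2\eta^2$, so $\PP(\|v_S\|_2\le2\eta\mid j\in S)\ge1/2$. Therefore
\[
p\sum_j|a_jv_j|\le2\,\E\Big[\one\{\|v_S\|_2\le2\eta\}\sum_{j\in S}|a_jv_j|\Big]\le4\eta\,\E\|a_S\|_2 .
\]
(2) Put $v=p^{-1}\E[\omega\sgn(a^T\alpha)\alpha]$, so that $\E[\omega|a^T\alpha|]=p\ip av$. The Cauchy--Schwarz inequality, conditionally on $j\in S$, gives $|v_j|\le\eta$. Since $\E\alpha\alpha^T=pI$, it also gives $\sqrt p\|v\|_2\le\eta$. Now apply (1) and $\E|a^T\alpha|=\sqrt{2/\pi}\,\E\|a_S\|_2$.
\end{proof}

The last lemma gives, for deterministic frames, a logarithmic gain familiar from random polytopes \cite{Glu}.

\begin{lemma}[Gaussian vectors in a redundant frame]\label{lem:frame}
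Let $U$ be a union of $b\ge n/2$ orthonormal bases of $\R^n$ with coherence $\mu_U=O(n^{-1/2})$. Then $l(y,U)\le\sqrt n\|y\|_2$ for all $y$. For a standard Gaussian vector $g$ and $n\to\infty$,
\[
\E\,l(g,U)\le(1+o(1))\,n/\sqrt{\log n}.
\]
\end{lemma}
\begin{proof}
The first claim follows by using a single basis. Let $Z$ be standard normal and $t=\sqrt{\log n}$. Put $m=\E[|Z|\one\{|Z|>t\}]=\sqrt{2/(\pi n)}$ and $f(x)=\sgn(x)\one\{|x|>t\}/m$. Then
\[
\E Zf(Z)=1,\qquad\E|f(Z)|\le1/t,\qquad\E f(Z)^2\le1/(tm)=O(\sqrt n).
\]
Set $h_i=f(\ip{u_i}g)/b$, so that $\E\|h\|_1\le n/t$. With $\tilde f(x)=f(x)-x$, we have
\[
Uh-g=\frac1b\sum_i\tilde f(\ip{u_i}g)u_i .
\]
The function $\tilde f$ is odd and orthogonal to $x$, so its Hermite expansion starts at degree three. For jointly standard normal $Z,Z'$ with correlation $\rho$, this gives $|\E\tilde f(Z)\tilde f(Z')|\le|\rho|^3\E f(Z)^2$. Since $\sum_j\ip{u_i}{u_j}^2=b$ for each $i$,
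\[
\E\|Uh-g\|_2^2\le\frac{O(\sqrt n)}{b^2}\sum_{i,j}\ip{u_i}{u_j}^4\le O(\sqrt n)\,n\Big(\frac1b+\mu_U^2\Big)=O(\sqrt n).
\]
Hence $\E\,l(g,U)\le\E\|h\|_1+\sqrt n\,\E\|Uh-g\|_2\le n/t+O(n^{3/4})$.
\end{proof}

\end{document}
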